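# Design Adaptation in Skeleton Regression: A Sharp Threshold at First-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a bounded regression function on a known graph with $N$ vertices from $n$ observations with Gaussian noise. The distribution of the covariates over the vertices, called the design, is arbitrary and unknown. We ask whether one estimator can match, for every design, the minimax risk of an oracle who knows that design. For the Sobolev classes defined by the $r$-th power of the graph Laplacian, we prove that this is possible on all graphs, up to a factor polylogarithmic in $Nn$, if and only if $r\le 1$.

The positive result also covers every first-order $\ell_p$ class, $1\le p\le\infty$. It is attained by univariate step-function regression along vertex orderings that are computed in polynomial time from the graph and the class, without the data. For every $r>1$, we construct graphs of maximum degree three on which every estimator loses a factor of at least $\exp(c_r\sqrt{\log N})$.

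## 1 Introduction

Covariates are often recorded on a graph or mapped to one. The skeleton regression of Wei and Chen (2023) summarizes the covariate space by a graph, the *skeleton*, projects the data onto it, and fits a nonparametric regression there. The resulting design can be very uneven. Projection creates atoms at the knots, and some branches receive almost no data. A good regressor has to cope with such a design without being told what it is.

In Euclidean space, this ability is a classical reason for using local polynomials (Fan, 1992). Related guarantees are known for adaptive partitions (Binev et al., 2005), nearest neighbors under doubling conditions (Kpotufe, 2011), and Lipschitz least squares on an interval (Schmidt-Hieber and Zamolodtchikov, 2024). Wei and Chen (2023, Section 3.4) describe two difficulties on a skeleton. Local polynomials and higher-order splines seem to require an orientation at the knots. Regression trees and Haar bases require a partition, for which there is no evident choice unless the skeleton is a chain or a circle.

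The statistical theory of smoothing on graphs mostly concerns fixed designs. It includes Laplacian smoothness classes (Kirichenko and van Zanten, 2018), trend filtering (Wang et al., 2016), total variation denoising (Hütter and Rigollet, 2016), and piecewise constant signals (Fan and Guan, 2018). Padilla et al. (2018) reduce total variation denoising to a chain by depth-first search. Their rate is minimax on trees of bounded degree, but not on general graphs. Zhang (2027) gives near-minimax estimators over $\ell_1$-hulls for every fixed design, and Bolin et al. (2026) treat first- and second-order penalties on metric graphs. When the loss is measured at the observed points, the design is known and the question of adapting to it does not arise.

Knowing the design amounts to having unlimited unlabeled data. Lafferty and Wasserman (2007) argue that a manifold assumption alone does not make such data useful for minimax rates. Singh et al. (2008) and Niyogi (2013) obtain gains when the function class is tied to the design. For a fixed class of binary concepts, Ben-David et al. (2008) conjectured that the gain in sample size is at most a constant factor. Darnstädt et al. (2013) and Golovnev et al. (2019) give specially built classes for which it is larger.

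This paper determines which Laplacian Sobolev classes allow design adaptation on all graphs. We consider bounded functions on a known finite graph and compare with the oracle separately at each design. Up to first-order smoothness, knowing the design improves the risk by at most a factor $C\log^3N\,\log^2(Nn)$. Neither the graph nor the design needs any regularity, and the proof supplies a rule for partitioning a skeleton. Above first order, the improvement can exceed every power of $\log(Nn)$. The difficulty with higher-order methods therefore remains even for classes that involve no orientation.

The proofs borrow from theoretical computer science. The upper bound uses the metric Ramsey theorem of Mendel and Naor (2007). Alternating between a metric decomposition and a reweighting of the edges is an idea from oblivious routing (Räcke, 2008; Englert and Räcke, 2009). The lower bound uses the incidence structure of lines and points from low-degree testing (Rubinfeld and Sudan, 1996).

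*Outline.* Section 2 sets up the problem and states the threshold theorem. Section 3 presents the estimator for first-order classes. Section 4 gives the obstruction at higher orders. Section 5 concludes. Computation and proofs are in the appendices.

## 2 Design Adaptation Framework

### 2.1 Model and Smoothness Classes

The skeleton is a simple graph $(\mathcal V,E)$ with $N\ge2$ vertices and $m\ge1$ edges. It may be disconnected. As in the theory of Wei and Chen (2023), it is fixed and known. Covariates take values in $\mathcal V$; locations along an edge can be represented by subdividing it. We observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$

where $X_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent. The design $\mu$ is any probability measure on $\mathcal V$. The loss is the prediction error

$$\|\hat f-f\|_\mu^2=\sum_v\mu(v)\{\hat f(v)-f(v)\}^2 .$$

Let $L$ be the graph Laplacian, possibly with positive edge weights. For $r>0$ and $\kappa>0$, define

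$$\mathcal H^r(\kappa)=\{f:\ \|f\|_\infty\le1,\ f^TL^rf\le\kappa\}.$$

Integer values of $r$ correspond to the Laplacian smoothing penalties of Wei and Chen (2023, Section 3.3.1).

For an edge $e=uv$, write $\nabla_ef=|f(u)-f(v)|$. Given weights $w_e>0$ and $1\le p\le\infty$, define the first-order classes

$$|f|_p=\big\|(w_e\nabla_ef)_{e\in E}\big\|_{\ell_p},\qquad \mathcal W_p=\{f:\ \|f\|_\infty\le1,\ |f|_p\le1\}.$$

The radius is absorbed in the weights. The case $p=1$ is bounded total variation, and $p=\infty$ is Lipschitz continuity in a skeleton-based distance.

Throughout, $C$ and $c$ are positive universal constants, while $C_r$ and $c_r$ depend only on $r$.

### 2.2 The Price of an Unknown Design

For a class $\mathcal F$, an oracle who knows $\mu$ has minimax risk

$$R_n(\mathcal F,\mu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_{\mu,f}\|\hat f-f\|_\mu^2 .$$

The price of not knowing the design is

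$$\Gamma_n(\mathcal F)=\inf_{\hat f}\ \sup_\mu\ \frac{\sup_{f\in\mathcal F}\mathbb E_{\mu,f}\|\hat f-f\|_\mu^2}{R_n(\mathcal F,\mu)} .$$

The estimator may depend on the graph and on $\mathcal F$, but not on $\mu$. A bound on $\Gamma_n$ is stronger than optimality at the worst design, because it requires the estimator to improve whenever the design makes the problem easier.

**Theorem 1 (Threshold for Design Adaptation).**

(a) *Let $0<r\le1$. For every weighted graph, every $\kappa>0$ and every $n\ge1$,*
$$\Gamma_n(\mathcal H^r(\kappa))\le C\log^3N\,\log^2(Nn).$$

(b) *Let $r>1$. There are infinitely many connected unweighted graphs of maximum degree three, each with a value $\kappa>0$, such that*
$$\Gamma_n(\mathcal H^r(\kappa))\ge\exp\big(c_r\sqrt{\log N}\big)\qquad\text{for all } n\ge N .$$

The proof is in Appendix B.4. The default rule for skeletons uses about $\sqrt n$ knots. When $n=N^2$, the price is at most $C\log^5n$ for $r\le1$, and it can be $\exp(c_r\sqrt{\log n})$ for any $r>1$.

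## 3 Skeleton Chain Regression

Our estimator for $\mathcal W_p$, called S-Chain, arranges the vertices in several linear orders, or *chains*. It then fits a step function along the best one.

> **Algorithm 1: Skeleton Chain Regression**
>
> **Input:** the graph, the weights $w$, the exponent $p$, and the observations.
>
> 1. **Chain construction.** Assign lengths to the edges, form nested cells, and order the vertices so that each cell is an interval (Section 3.1).
> 2. **Edge reweighting.** Update the lengths and repeat Step 1 until there are $T$ chains (Section 3.2).
> 3. **Estimation.** Select a chain and a step function by penalized least squares (Section 3.3).

Steps 1 and 2 use the sample size but not the observations. Put

$$S=\lceil\log_2(2mn)\rceil,\qquad D=128\log_2(2N),\qquad M=(\lfloor\log_2N\rfloor+1)(S+1).$$

### 3.1 Chain Construction

We use the following result of Mendel and Naor (2007). For every $\epsilon\in(0,1)$, every finite metric space $(U,\rho)$ has a subset of at least $|U|^{1-\epsilon}$ points that carries an ultrametric $\tilde\rho$ with $\rho\le\tilde\rho\le(128/\epsilon)\rho$.

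Take a vector $y\in\mathbb R^E$ with $y_e\ge1/m$ and $\sum_ey_e\le2$. Give edge $e$ the length

$$\lambda_e=y_e^{1/p}/w_e ,$$

so that $\lambda_e=1/w_e$ when $p=\infty$. Let $\rho$ be the minimum of $2$ and the shortest-path distance.

With $\epsilon=1/\log_2(2N)$, the result above extracts at least half of any set of vertices. Repeating it partitions $\mathcal V$ into at most $\lfloor\log_2N\rfloor+1$ parts. Each part has an ultrametric with $\rho\le\tilde\rho\le D\rho$.

For $j=0,\dots,S$, the relation $\tilde\rho\le2^{-j}$ divides each part into equivalence classes, the *cells of level $j$*. Cells of different levels count as distinct even if they coincide as sets. The cells of one part and one level form a *layer*, so there are at most $M$ layers. Since the cells are nested, we can order $\mathcal V$ so that every cell is an interval. This order is the chain associated with $y$.

### 3.2 Edge Reweighting

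For each cell $A$, of level $j$, fix a vertex $z_A\in A$ and define the cutoff

$$\psi_A(v)=\big(1-2^{j+1}D\,\rho(v,A)\big)_+ .$$

If $j\ge1$, let $A'$ be the cell of level $j-1$ that contains $A$. Let $P_A$ be a shortest path from $z_A$ to $z_{A'}$. Its length $\rho_A$ is at most $2^{1-j}$.

For $p=\infty$ one chain suffices, and we set $T=1$. For $p<\infty$, define the load of an edge by

$$\gamma_e=\frac{\lambda_e}{y_e}\sum_{A:\ e\in P_A}|\psi_A|_p^p\,\rho_A^{p-1}. \tag{3.1}$$

Let $B=4M(4D)^p$ and $T=\lceil m\log(2m)\rceil$, and start from $u^1_e=1$. In round $t=1,\dots,T$, build the chain and its loads $\gamma^t$ from $y^t$, and then update $u$:

$$y_e^t=\frac{u_e^t}{\|u^t\|_1}+\frac1m,\qquad u_e^{t+1}=u_e^t\Big(1+\frac{\gamma_e^t}{mB}\Big). \tag{3.2}$$

### 3.3 Regression on the Chains

A *candidate* $h$ consists of one of the $T$ chains, a division of that chain into $k\ge1$ intervals, and a value in $[-1,1]\cap n^{-1}\mathbb Z$ for each interval. We view $h$ as a function on $\mathcal V$ and set

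$$\operatorname{pen}(h)=\log T+k\log\{2N(2n+1)\}.$$

The S-Chain estimator is

$$\hat f\in\arg\min_h\ \sum_{i=1}^n\{Y_i-h(X_i)\}^2+4\operatorname{pen}(h). \tag{3.3}$$

### 3.4 Adaptivity of S-Chain

**Theorem 2 (Adaptation for First-Order Classes).** *For every graph, all weights $w_e>0$, every $p\in[1,\infty]$, every $n\ge1$ and every design $\mu$, the S-Chain estimator satisfies*

$$\sup_{f\in\mathcal W_p}\mathbb E_{\mu,f}\|\hat f-f\|_\mu^2\le C\log^3N\,\log^2(Nn)\ R_n(\mathcal W_p,\mu).$$

The proof is in Appendix B.1. It expands $f$ in the indicators of the cells. For at least one chain, replacing these indicators by their cutoffs gives functions whose total roughness is controlled. Within a layer the cutoffs have disjoint supports, so they yield a minimax lower bound. Thus any terms that are costly for S-Chain under $\mu$ also make the problem hard for the oracle. The chain that works depends on $f$ but not on $\mu$.

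The size of the graph cannot be removed from the bound.

**Proposition 3 (Dependence on the Size of the Graph).** *For every $n\ge2$, there is a graph with $N=(4n^2)^n$ vertices and a class $\mathcal W_\infty$ on it such that*

$$\Gamma_n(\mathcal W_\infty)\ge\frac n{88}\ge\frac{c\log N}{\log\log N}.$$

The proof is in Appendix B.2. In particular, the factor in Theorem 2 cannot be replaced by a power of $\log n$.

## 4 Challenges of Higher-Order Regression

The penalty $f^TL^rf$ requires no orientation of the edges. Nevertheless, when $r>1$, no estimator for this class adapts to the design up to polylogarithmic factors on all graphs.

**Theorem 4 (Failure of Adaptation above First Order).** *Fix $r>1$. There are infinitely many connected unweighted graphs of maximum degree three, each with a value $\kappa>0$ and an integer $q$ satisfying*

$$\exp\big(c_r\sqrt{\log N}\big)\le q\le N,$$

*with the following property. For every $n\ge q$, there is a finite family $\mathcal D$ of designs such that:*

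(i) *$R_n(\mathcal H^r(\kappa),\mu)\le C_r/n$ for every $\mu\in\mathcal D$;*

(ii) *every estimator, even one that receives $qn$ observations, satisfies*
$$\max_{\mu\in\mathcal D}\ \sup_{f\in\mathcal H^r(\kappa)}\mathbb E_{\mu,f}\|\hat f-f\|_\mu^2\ge\frac{q}{64n}.$$

The oracle has a parametric risk on these designs. An estimator without its knowledge is worse by a factor of order $q$, even with $q$ times as much data. We describe the construction here and prove the theorem in Appendix B.3.

### 4.1 Skeleton Construction

Let $s=\min(r,2)$. Take an integer $j\ge5$, and put $q=2^j$ and $d=2j$. Let $\mathbb F$ be the field with $q$ elements.

A *site* is a triple $(\tau,z,a)\in\mathbb F\times\mathbb F^{d+1}\times\mathbb F$. A *line* is a triple $\omega=(x,v,P)$, where $x,v\in\mathbb F^{d+1}$ and $P$ is a univariate polynomial over $\mathbb F$ of degree at most $d$. We allow $v=0$. The line $\omega$ is *incident* to the $q$ sites

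$$(\tau,\ x+\tau v,\ P(\tau)),\qquad\tau\in\mathbb F .$$

There are $K=q^{3d+4}$ incident pairs and fewer than $K$ sites. Put $\ell=K^4$. Let $\Lambda=2^\eta$ be the least power of two with $\Lambda\ge K^{20/(s-1)}$. We take $j$ large enough, depending on $r$, that $\eta\le K$.

Encode each line as a binary string of length $\eta$. To do so, write $x$, then $v$, then the coefficients of $P$ in a fixed basis of $\mathbb F$ over $\mathbb F_2$, and append zeros. The graph has three kinds of pieces.

- Each line is the root of its own complete binary tree, whose $q$ leaves are labeled by $\tau\in\mathbb F$.
- Each site has a *reservoir*. This is a complete binary tree whose $\Lambda$ leaves are labeled, in the usual way, by the binary strings of length $\eta$.
- If $\omega$ is incident to $(\tau,z,a)$, a path with $\ell$ edges joins leaf $\tau$ of the tree of $\omega$ to leaf $\omega$ of the reservoir of that site.

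The maximum degree is three. The graph is connected, because any two sites with different values of $\tau$ are incident to a common line. Counting vertices gives

$$q\le N\le2K\Lambda+K(\ell+1)\le3K\Lambda . \tag{4.1}$$

### 4.2 The Hidden Designs

For a polynomial $g$ over $\mathbb F$ in $d+1$ variables, of total degree at most $d$, define

$$T_g(x,v,P)=\big(x,\ v,\ \tau\mapsto P(\tau)+g(x+\tau v)\big).$$

Let $\varepsilon=q/n$, and draw a *seed* $(x,v,b)$ as follows. With probability $\varepsilon$ the seed is *active*, and it is uniform on $\mathbb F^{d+1}\times\mathbb F^{d+1}\times\{0,1\}$. Otherwise it equals $(0,0,0)$. Reading $b$ as a constant polynomial makes the seed a line, and hence a vertex. Let $\mu_g$ be the law of $T_g(x,v,b)$, and let $\mathcal D=\{\mu_g\}$.

Each design has two groups, indexed by $b$. When $r>1$, the value of any $f$ in the class at a line is close to its average over the incident reservoirs. This makes $f$ nearly constant on each group, so the oracle has only a few means to estimate. An estimator that does not know $g$ cannot tell to which group a new covariate belongs.

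**Remark 1.** The reservoirs explain the location of the threshold. Spreading a fixed flux over $\Lambda$ vertices costs about $\Lambda^{1-r}$ in the penalty $f^TL^rf$. For $r>1$, a small budget therefore leaves the reservoir values free while forcing $f$ to be nearly harmonic elsewhere. For $r\le1$, enlarging the reservoirs does not reduce this cost.

## 5 Conclusion

For bounded functions on a known finite graph, first-order smoothness allows one estimator to match the design oracle up to a factor polylogarithmic in $Nn$. Univariate step functions along data-independent chains are enough. For Laplacian smoothness of any higher order, no estimator has this property on all graphs. Several questions remain.

- **The exact price above first order.** Our lower bound is larger than every power of $\log N$ but smaller than every power of $N$. We do not know whether the price can be polynomial in $N$.
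- **Restricted skeletons.** The graphs of Section 4 are specially constructed. Higher-order adaptation may be possible on planar graphs or on skeletons of low-dimensional manifolds.
- **Sharper first-order bounds.** There is a gap between the logarithmic factors in Theorem 2 and Proposition 3. We also do not know whether a single chain suffices for every $p$.
- **Learned skeletons.** Theorem 2 treats the graph as fixed. It does not address projection error, or the dependence created by building the graph from the same sample.

# Appendices

## A Computational Complexity

We count arithmetic operations, powers and logarithms of real numbers at unit cost. Each of the $T=O(m\log(2m))$ rounds needs all shortest-path distances and $O(\log N)$ ultrametric subsets. The randomized construction of Mendel and Naor (2007) finds each subset in expected polynomial time, and Theorem 2 holds for every valid output. There are at most $N(S+1)$ cells, so the loads (3.1) also take polynomial time.

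For a given chain, the criterion (3.3) is additive over intervals apart from a constant. The best value on an interval is the grid point nearest to its mean response, and any value will do if the interval has no observations. Dynamic programming therefore minimizes the criterion in $O(n+N^2)$ operations per chain.

## B Proofs

### B.1 Adaptation for First-Order Classes (Theorem 2)

Fix $\mu$, and write $R=R_n(\mathcal W_p,\mu)$ and $\bar p=\min(p,2)$. The first lemma is a form of Assouad's argument.

**Lemma 5.** *We have $R\ge1/(8n)$. Moreover, let $g_1,\dots,g_k:\mathcal V\to[0,2]$ have disjoint supports, and let $\alpha$ be the $\ell_p$ norm of $(|g_i|_p)_{i\le k}$. Then*

$$\sum_i\min\{\|g_i\|_\mu^2,1/n\}\le C(1+\alpha^{\bar p})R .$$

*Proof.* Suppose first that all $g_i\le1$ and $\alpha\le1$. For $c_i\in[0,1]$, nonnegativity and disjointness give

$$\nabla_e\Big(\sum_ic_ig_i\Big)\le\max_i\nabla_eg_i .$$

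Hence $\sum_ic_ig_i\in\mathcal W_p$. Choose $c_i$ so that $\|c_ig_i\|_\mu^2=\delta_i^2:=\min\{\|g_i\|_\mu^2,1/n\}$. Put the uniform prior on the functions $\sum_i\beta_ic_ig_i$ with $\beta\in\{0,1\}^k$.

Two hypotheses that differ only in $\beta_i$ have Kullback–Leibler divergence $n\delta_i^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimate, its two losses on the support of $g_i$ add up to at least $\delta_i^2/2$. The average risk on that support is therefore at least $\delta_i^2/8$. Summing gives

$$\sum_i\delta_i^2\le8R. \tag{B.1}$$

The single function $g_1\equiv1$ gives $R\ge1/(8n)$.

In general, divide the functions by $\max(2,\alpha)$ and apply (B.1). This bounds the sum in the lemma by $8\max(4,\alpha^2)R$, which proves the claim for $p\ge2$.

Let $p<2$. At most $\alpha^p$ functions have $|g_i|_p>1$, and they contribute at most $\alpha^p/n\le8\alpha^pR$. Put each remaining function in its own group. Repeatedly merge two groups whose sums of $|g_i|_p^p$ are both at most $1/2$. This leaves at most $2\alpha^p+1$ groups, each with sum at most one. By the preceding bound, each group contributes at most $32R$. ∎

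For $f\in\mathcal W_p$ and a given chain, define the coefficients

$$a_A=f(z_A)\ \text{ at level }0,\qquad a_A=f(z_A)-f(z_{A'})\ \text{ at levels } j\ge1 .$$

For a layer $\mathcal A$, let $\alpha_{\mathcal A}$ be the $\ell_p$ norm of $(|a_A\psi_A|_p)_{A\in\mathcal A}$.

**Lemma 6.** *The cutoffs in each layer have disjoint supports. For every $f\in\mathcal W_p$, at least one of the $T$ chains satisfies*

$$\sum_{\mathcal A}\alpha_{\mathcal A}^{\bar p}\le256MD^2 .$$

*Proof.* Distinct cells in a layer of level $j$ are at $\rho$-distance greater than $2^{-j}/D$. The support of $\psi_A$ lies within distance $2^{-j}/(2D)$ of $A$. This proves disjointness. We also have

$$\nabla_e\psi_A\le2^{j+1}D\lambda_e .$$

If $p=\infty$, then $|a_A|\le\rho_A\le2^{1-j}$ for $j\ge1$, and $|a_A|\le1$ for $j=0$. Hence $\alpha_{\mathcal A}\le4D$, and the claim follows.

Let $p<\infty$. For each edge, at most two cutoffs of a layer have $\nabla_e\psi_A\ne0$. Since $\sum_e(w_e\lambda_e)^p=\sum_ey_e\le2$, every layer of level $j$ satisfies

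$$\sum_{A\in\mathcal A}|\psi_A|_p^p\le4(2^{j+1}D)^p. \tag{B.2}$$

From (3.1) and $\rho_A\le2^{1-j}$ we get

$$\sum_e\gamma_ey_e=\sum_{A\text{ of level }\ge1}|\psi_A|_p^p\rho_A^p\le4M(4D)^p=B. \tag{B.3}$$

Put $x_e=(w_e\nabla_ef)^p$, so that $\sum_ex_e\le1$. At levels $j\ge1$, Hölder's inequality along $P_A$ gives

$$|a_A|^p\le\sum_{e\in P_A}\rho_A^{p-1}\lambda_e^{1-p}(\nabla_ef)^p=\sum_{e\in P_A}\rho_A^{p-1}\frac{\lambda_e}{y_e}x_e .$$

At level zero we use $|a_A|\le1$ and (B.2). Together these bounds yield

$$\sum_{\mathcal A}\alpha_{\mathcal A}^p\le B+\sum_e\gamma_ex_e. \tag{B.4}$$

We now apply the usual multiplicative weights argument to (3.2). By (B.3) and $y_e^t\ge1/m$, we have $\gamma_e^t\le mB$. By (B.3) again, $\|u^{t+1}\|_1\le(1+1/m)\|u^t\|_1$. Since $2^z\le1+z$ on $[0,1]$, every edge satisfies

$$2^{\sum_t\gamma_e^t/(mB)}\le u_e^{T+1}\le me^{T/m}\le e^{2T/m}.$$

Thus $T^{-1}\sum_t\gamma_e^t\le3B$ for all $e$, so some round has $\sum_e\gamma_e^tx_e\le3B$. In that round, (B.4) is at most $16M(4D)^p$. By Jensen's inequality,

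$$\sum_{\mathcal A}\alpha_{\mathcal A}^{\bar p}\le M\{16(4D)^p\}^{\bar p/p}\le256MD^2 . \qquad ∎$$

The next lemma is a standard bound for complexity regularization (Barron, 1991). We include its short proof.

**Lemma 7.** *If $\|f\|_\infty\le1$, then for every candidate $h$,*

$$\mathbb E\|\hat f-f\|_\mu^2\le4\|h-f\|_\mu^2+16\operatorname{pen}(h)/n .$$

*Proof.* Each chain has at most $\{N(2n+1)\}^k$ candidates with $k$ intervals, so $\sum_he^{-\operatorname{pen}(h)}\le1$. Let

$$Z_i(h)=\{Y_i-h(X_i)\}^2-\{Y_i-f(X_i)\}^2.$$

Integrating over $\xi_i$ and using $|h-f|\le2$ gives

$$\mathbb Ee^{-Z_i(h)/4}=\mathbb Ee^{-(h-f)^2(X_i)/8}\le1-\|h-f\|_\mu^2/16 .$$

Consequently,

$$\mathbb E\sum_h\exp\Big\{\frac n{16}\|h-f\|_\mu^2-\frac14\sum_iZ_i(h)-\operatorname{pen}(h)\Big\}\le1 .$$

Keep only the term $h=\hat f$ and apply Jensen's inequality. With the minimizing property (3.3), this gives, for any fixed candidate $h$,

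$$\frac n{16}\mathbb E\|\hat f-f\|_\mu^2\le\mathbb E\Big[\frac14\sum_iZ_i(\hat f)+\operatorname{pen}(\hat f)\Big]\le\frac n4\|h-f\|_\mu^2+\operatorname{pen}(h). \qquad ∎$$

*Proof of Theorem 2.* Fix $f\in\mathcal W_p$ and take the chain from Lemma 6. Apply Lemma 5 to the functions $|a_A|\psi_A$ in each layer. Since $\psi_A=1$ on $A$, summing over the layers gives

$$\Phi:=\sum_A\min\{a_A^2\mu(A),1/n\}\le CMD^2R. \tag{B.5}$$

The sum $\sum_Aa_A1_A(v)$ telescopes to $f(z_{A(v)})$, where $A(v)$ is the cell of level $S$ that contains $v$. Every edge has $\nabla_ef\le1/w_e\le m\lambda_e$. Therefore

$$\Big\|f-\sum_Aa_A1_A\Big\|_\infty\le m2^{-S}\le1/n .$$

Let $h_0$ be the sum of the terms $a_A1_A$ with $a_A^2\mu(A)>1/n$. There are at most $n\Phi$ such terms. Each cell is an interval, so $h_0$ has at most $2n\Phi+1$ pieces. Each vertex lies in $S+1$ cells, so by Cauchy–Schwarz the sum of the omitted terms has squared norm at most $(S+1)\Phi$.

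Clip $h_0$ to $[-1,1]$ and round it to the grid. The resulting candidate $h$ satisfies

$$\|h-f\|_\mu^2\le C\{(S+1)\Phi+n^{-2}\},\qquad\operatorname{pen}(h)\le C(n\Phi+1)\log(Nn).$$

Lemma 7 bounds the risk by $C\log(Nn)(\Phi+1/n)$. The theorem follows from (B.5), $1/n\le8R$, and $MD^2\le C\log^3N\log(Nn)$. ∎

### B.2 Dependence on the Size of the Graph (Proposition 3)

Both lower-bound constructions use the following fact about the oracle. Fix a partition into $k$ cells, and estimate $f$ by the mean response in each cell, or by zero if the cell has no observations. If $\|f\|_\infty\le1$, the risk is at most

$$\min_{h\text{ constant on cells}}\|f-h\|_\mu^2+5k/n. \tag{B.6}$$

Indeed, the response has conditional variance at most two in each cell. If $n_A$ is the number of observations in $A$, then $\mu(A)\mathbb E[1_{\{n_A>0\}}/n_A]\le2/n$ and $\mu(A)\mathbb P(n_A=0)\le1/n$.

*Proof of Proposition 3.* Let $\mathcal V=(\{1,\dots,2n^2\}\times\{0,1\})^n$. Join two vertices if they differ in exactly one of their $n$ coordinates, and let $w_e=n$.

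For functions $g_1,\dots,g_n:\{1,\dots,2n^2\}\to\{0,1\}$, let $\mu_g$ be the law of

$$X=\big((u_i,\ g_i(u_i)\oplus b)\big)_{i\le n},$$

where $b\in\{0,1\}$ and $u_1,\dots,u_n$ are independent and uniform.

Given $b$, the coordinates of $X$ are independent. Any $f\in\mathcal W_\infty$ changes by at most $1/n$ when one coordinate changes. The Efron–Stein inequality gives $\operatorname{Var}(f(X)\mid b)\le1/n$. Apply (B.6) to the two cells determined by $b$ to obtain $R_n(\mathcal W_\infty,\mu_g)\le11/n$.

The function $f_g((u_i,a_i)_{i\le n})=n^{-1}\sum_i\{a_i\oplus g_i(u_i)\}$ belongs to $\mathcal W_\infty$, and $f_g(X)=b$. Draw $g$ uniformly, and then draw the sample and a test covariate. With probability at least $1/2$, for every $i$ the test index $u_i$ differs from the $i$-th index of every training covariate.

On that event, flip the test value of $b$ and the $n$ values $g_i(u_i)$ at the test indices. This preserves probabilities, the training data and the test covariate, but it changes the target by one. Every estimator therefore has average risk at least $1/8$, and $\Gamma_n\ge n/88$. The second inequality follows from $\log N=n\log(4n^2)$. ∎

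### B.3 Failure of Adaptation above First Order (Theorem 4)

We use the construction of Section 4. By (4.1), $\log N\le C_r\log K\le C_rj^2$. Hence $q=2^j\ge\exp(c_r\sqrt{\log N})$. Define

$$t=\frac{\ell\Lambda}{16K},\qquad\kappa=N(r/t)^r .$$

Then

$$t\ge\Lambda,\qquad N/t\le48/K^2\le1. \tag{B.7}$$

Two vertices $u,u'$ of the same reservoir are joined by a path with at most $2\eta\le2K$ edges. By Cauchy–Schwarz, every function $f$ satisfies

$$\{f(u)-f(u')\}^2\le2K\,f^TLf. \tag{B.8}$$

We call the tree of a line, together with its $q$ paths, the *spider* of that line. Its $q$ endpoints lie in reservoirs.

**Step 1: symmetries.** Each $T_g$ extends to an automorphism of the graph. On the encoded lines, $T_g$ adds a function of $(x,v)$ to the bits of $P$. Extend this rule to all strings of length $\eta$ by leaving the padding bits unchanged. Whether a bit is flipped depends only on earlier bits, so the rule defines an automorphism of the complete binary tree.

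Use this tree automorphism to map the reservoir of $(\tau,z,a)$ onto that of $(\tau,z,a+g(z))$. Map the tree of $\omega$ onto that of $T_g\omega$, preserving positions. These maps preserve incidence and the endpoints of the connecting paths, so they extend along the paths. The class $\mathcal H^r(\kappa)$ is invariant under graph automorphisms.

**Step 2: a signal that separates the groups.** We construct $f_0\in\mathcal H^r(\kappa)$ with

$$f_0(x,v,1)\ge\tfrac14,\qquad f_0(x,v,0)\le-\tfrac14\qquad\text{for all }x,v. \tag{B.9}$$

Give the site $(\tau,z,a)$ the value $1/2$ if $a=1$, and $-1/2$ otherwise. Let $\phi$ minimize $\phi^TL\phi$ among functions whose mean on each reservoir is the value of its site. The first-order conditions say that $L\phi$ is constant on each reservoir and zero elsewhere.

One feasible function is constant on each reservoir, zero on the trees of the lines, and linear on the paths. Hence $\phi^TL\phi\le K/\ell$. By (B.8), $\phi$ is within $\sqrt2/K\le1/8$ of the prescribed value throughout each reservoir. The maximum principle on the spiders gives

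$$\|\phi\|_\infty\le\tfrac58,\qquad\phi(x,v,1)\ge\tfrac38,\qquad\phi(x,v,0)\le-\tfrac38 .$$

On each path, $\phi$ is linear with slope at most $2/\ell$ in absolute value. The sum of $L\phi$ over a reservoir is a sum of at most $K$ such slopes. A reservoir has at least $\Lambda$ vertices, so

$$\|L\phi\|_\infty\le\frac{2K}{\ell\Lambda}=\frac1{8t}.$$

Put $f_0=e^{-tL}\phi$. The heat semigroup is a contraction in the supremum norm. Thus $\|f_0\|_\infty\le1$ and $\|f_0-\phi\|_\infty\le t\|L\phi\|_\infty\le1/8$, which proves (B.9). Finally,

$$f_0^TL^rf_0\le N\sup_{\lambda\ge0}\lambda^re^{-2t\lambda}\le\kappa .$$

By Step 1, every $f_g=f_0\circ T_g^{-1}$ also belongs to $\mathcal H^r(\kappa)$.

**Step 3: an averaging property.** Let $f\in\mathcal H^r(\kappa)$ be arbitrary. Since $\sum_uf(u)^2\le N$, Hölder's inequality in an eigenbasis of $L$ gives

$$f^TL^\theta f\le N^{1-\theta/r}\kappa^{\theta/r}=N(r/t)^\theta,\qquad0<\theta\le r. \tag{B.10}$$

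Take $\theta=1$. By (B.7) and (B.8), the oscillation of $f$ on each reservoir is at most $C_rK^{-1/2}$.

Next take $\theta=s$. The eigenvalues of $L$ are at most six, so

$$\|Lf\|_\infty^2\le f^TL^2f\le6f^TL^sf\le6r^2t^{1-s}\le6r^2K^{-20}. \tag{B.11}$$

The last inequality uses $s>1$ and the choice of $\Lambda$.

In the spider of a line $\omega$, let $m_i$ be the mean of $f$ at depth $i$. Let $e_i\ge1$ be the number of edges between depths $i$ and $i+1$. All vertices at a given depth have the same number of children. Hence, for $i$ below the terminal depth,

$$e_i(m_i-m_{i+1})=\sum_{u\text{ of depth}\le i}(Lf)(u).$$

The spider has at most $3q\ell$ vertices and depth at most $2\ell$. It follows that $f(\omega)$ differs from the mean of $f$ over the endpoints by at most $6q\ell^2\|Lf\|_\infty\le C_r/K$.

Write $\bar f(\tau,z,a)\in[-1,1]$ for the mean of $f$ on the reservoir of a site. Combining the last bound with the bound on the oscillation gives

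$$\Big|f(x,v,P)-\frac1q\sum_{\tau\in\mathbb F}\bar f\big(\tau,x+\tau v,P(\tau)\big)\Big|\le C_rK^{-1/2}. \tag{B.12}$$

**Step 4: the oracle risk.** Fix $g$ and $b$, and let $x,v$ be independent and uniform. At the vertex $T_g(x,v,b)$, the term indexed by $\tau$ in (B.12) is

$$\bar f\big(\tau,\ x+\tau v,\ g(x+\tau v)+b\big).$$

It is bounded by one and depends only on $x+\tau v$. The vectors $x+\tau v$, $\tau\in\mathbb F$, are pairwise independent. The average of the $q$ terms thus has variance at most $1/q$. By (B.12),

$$\operatorname{Var}_{x,v}\,f(T_g(x,v,b))\le C_r/q .$$

The oracle divides the support of $\mu_g$ into three cells: the vertex $T_g(0,0,0)$, the rest of the group $b=0$, and the group $b=1$. Approximate $f$ by its exact value on the first cell, and by its uniform mean over the corresponding group on each of the other two. The squared error is at most $C_r\varepsilon/q=C_r/n$. Part (i) follows from (B.6).

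**Step 5: the risk without the design.** Draw $g$ uniformly among polynomials of total degree at most $d$. Generate $qn$ observations from $(\mu_g,f_g)$ using seeds $(x_i,v_i,b_i)$, and a test covariate $X_0$ using a seed $(x_0,v_0,b_0)$. Then

$$X_i=T_g(x_i,v_i,b_i),\qquad Y_i=f_0(x_i,v_i,b_i)+\xi_i,\qquad f_g(X_0)=f_0(x_0,v_0,b_0).$$

The expected number of active training seeds is $q^2$. By Markov's inequality, with probability at least $\varepsilon/2$ the test seed is active and at most $2q^2$ training seeds are active. On this event there are at most $2q^2+1$ distinct training pairs $(x_i,v_i)$.

Condition on this event, on the training seeds and on $v_0$. Choose a surjective linear map $\pi:\mathbb F^{d+1}\to\mathbb F^d$ with $\pi v_0=0$. Polynomials $Q$ in $d$ variables of total degree at most $d$ form a space of dimension $\binom{2d}d$. Requiring $Q(\pi x_i+\tau\pi v_i)$ to be the zero polynomial in $\tau$ imposes at most $d+1$ linear conditions for each training pair. Since $q^2=2^d$ and $d\ge10$,

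$$(2q^2+1)(d+1)<\binom{2d}d .$$

Hence some nonzero $Q$ meets all the conditions, and it can be chosen without reference to $x_0$.

The vector $\pi x_0$ is uniform on $\mathbb F^d$. By the Schwartz–Zippel lemma, a nonzero polynomial of total degree at most $d$ vanishes at a uniform point with probability at most $d/q$. Here $d/q\le1/2$. Thus, on an event of total probability at least $\varepsilon/4$, the polynomial

$$g^*(z)=Q(\pi z)/Q(\pi x_0)$$

is defined. It has degree at most $d$ and satisfies

$$g^*(x_i+\tau v_i)\equiv0\quad(i\ge1),\qquad g^*(x_0+\tau v_0)\equiv1 .$$

Neither this event nor $g^*$ depends on $(g,b_0)$. Condition on all the other randomness, including any used by the estimator. Since $\mathbb F$ has characteristic two, the map

$$(g,b_0)\longmapsto(g+g^*,\ b_0+1)$$

is an involution that preserves the conditional law. It leaves all training covariates, all responses and $X_0$ unchanged. By (B.9), it changes $f_g(X_0)$ by at least $1/2$. The conditional mean squared error of any prediction is therefore at least $1/16$.

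The risk averaged over $g$ is at least $\varepsilon/64=q/(64n)$. This proves (ii). ∎

### B.4 The Threshold (Theorem 1)

For $0<r<1$, the spectral theorem gives

$$L^r=c_r\int_0^\infty(I-e^{-uL})\,u^{-1-r}\,du .$$

Each $e^{-uL}$ is symmetric, has nonnegative entries, and has row sums one. Hence $L^r$ is symmetric, has nonpositive off-diagonal entries, and has row sums zero. The same holds for $r=1$. Therefore

$$f^TL^rf=\sum_{\{u,v\}}\{-(L^r)_{uv}\}\{f(u)-f(v)\}^2 .$$

It follows that $\mathcal H^r(\kappa)$ is the class $\mathcal W_2$ on the graph whose edges are the pairs with $(L^r)_{uv}<0$, with weights $w_{uv}^2=-(L^r)_{uv}/\kappa$. This graph has the same $N$ vertices, so Theorem 2 proves (a).

For $r>1$, Theorem 4 gives $\Gamma_n(\mathcal H^r(\kappa))\ge q/(64C_r)$ for all $n\ge N\ge q$. Decreasing $c_r$ and discarding finitely many graphs proves (b). ∎
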